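# Exploration Without Temperature: Adam's Oscillations Are a Bernstein Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam LMCDQN (Ishfaq et al., 2024a) is designed to explore through Langevin noise, yet its Atari experiments use inverse temperatures of at least $10^{12}$. We ask whether its update explores when the injected noise is negligible. With one-hot features, it does. Under experience replay, a Q value with $n$ stored targets of standard deviation $\sigma$ oscillates with variance of order $\theta\sigma+\theta^2$, where $\theta\propto1/\sqrt n$, apart from a harmless exception at very large $n$. This is the shape of an empirical Bernstein bonus. Acting greedily on a root mean square of the iterates gives expected regret $\tilde O(H\sqrt{dT})$ to leading order, where $d$ is the dimension, $H$ the horizon and $T$ the number of steps. This rate is minimax optimal in tabular MDPs up to logarithms, and its leading term does not depend on the temperature. Taking a maximum of sampled iterates also gives sublinear regret. Regret can become linear if the Adam term is removed or the features are rotated by $45^\circ$.

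## 1 Introduction

An agent in reinforcement learning (RL) must try actions whose value it does not yet know. Provably efficient methods arrange this explicitly. Some add a bonus that shrinks with the visit count (Azar et al., 2017), and others perturb the value function with noise of a similar size (Russo, 2019).

Ishfaq et al. (2024a) obtain the perturbation from Langevin Monte Carlo. They analyze LMC-LSVI, whose temperature $\beta^{-1}$ is of order $dH^2$. Their deep RL experiments use a second algorithm, Adam LMCDQN, which adds an Adam term weighted by a bias factor $\mathsf a$. On Atari, its step size is $10^{-4}$ and $\beta\ge10^{12}$, so the noise added in one update has standard deviation below $2\cdot10^{-8}$. They also report that performance depends strongly on $\mathsf a$ and weakly on $\beta$. This raises the question: *can the Adam term, which was added to speed up sampling, do the exploring itself?*

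Greedy deep Q-learning is known empirically to explore through the instability of its training (Schaul et al., 2022). Efficient exploration needs more than instability. The fluctuations must be larger where data are scarce, must reach above the estimate, and must persist when all observed targets agree.

**Main contributions.** We prove that the Adam LMCDQN update has all three properties with one-hot features. Proposition 3.1 determines the variance of its iterates up to constants. It holds for the discrete recursion, with any fixed momentum and any bounded target distribution.

We then prove regret bounds at arbitrarily low temperatures. To our knowledge, they are the first for this update, and the first in which an adaptive optimizer supplies the exploration. One of them is minimax optimal in tabular MDPs, where it improves on the bound stated for LMC-LSVI by a factor $d\sqrt H$. We also show that the guarantees fail without the Adam term and do not extend to general linear features.

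## 2 Preliminary

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_\pm=\max\{\pm z,0\}$. The symbols $\odot,\oslash$ are coordinatewise product and division. Positive constants $c,C$ depend only on the momentum parameter $\alpha_1$ and may change from line to line. The notation $\tilde O$ hides such constants and powers of logarithms, including $\log\beta$.

We consider an episodic MDP with $S$ states, $A$ actions, horizon $H$, kernels $\mathbb P_h$ and rewards $r_h(x,a,x')\in[0,1]$. The value functions $V_h^\pi,V_h^*,Q_h^*$ are as usual. In episode $k\in[K]$, an adversary reveals $x_1^k$, after which the agent computes a policy $\pi^k$. Put $T=KH$ and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big].$$

**Definition 2.1 (One-hot linear MDP).** The state-action pairs are divided into $d$ known *cells*, and $\mathbb P_h(\cdot\mid x,a)$ and $r_h(x,a,\cdot)$ depend only on the cell of $(x,a)$. Pairs in cell $i$ have as their feature the $i$-th standard basis vector $\phi_i$.

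Every tabular MDP has this form with $d=SA$.

**Adam SGLD.** Given a stochastic gradient $g_j$ at $w_{j-1}$, Adam LMCDQN applies the update of Kim et al. (2022):
$$
\begin{aligned}
w_j&=w_{j-1}-\eta\big(g_j+\mathsf a\,m_{j-1}\oslash\sqrt{v_{j-1}+\lambda_1\mathbf 1}\big)+\sqrt{2\eta/\beta}\;\xi_j,\qquad \xi_j\sim\mathcal N(0,I),\\
m_j&=\alpha_1m_{j-1}+(1-\alpha_1)g_j,\qquad v_j=\alpha_2v_{j-1}+(1-\alpha_2)\,g_j\odot g_j.
\end{aligned}\tag{1}
$$

## 3 Adam Langevin Monte Carlo at Low Temperature

At stage $h$ of episode $k$, the replay buffer has $N=K+d$ slots, each holding a pair $(\phi,y)$:

- each past transition $(x,a,r,x')$ of stage $h$ gives its feature and the target $y=r+V_{h+1}^k(x')$;
- $d$ *ridge items* $(\phi_i,0)$ represent the penalty $\|w\|^2$;
- the unused slots hold $(0,0)$.

The sum of $(\phi^\top w-y)^2$ over the slots is the loss $L_h^k$ of Ishfaq et al. (2024a). A uniformly drawn slot gives $g=(\phi^\top w-y)\phi$, an unbiased gradient of $L_h^k/(2N)$.

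We study two rules for turning the iterates $w_1,\dots,w_J$ of one episode into a value for cell $i$:
$$
\text{RMS:}\quad\Phi_i=\Big(\frac1J\sum_{j=1}^J(\phi_i^\top w_j+\tau)_+^2\Big)^{1/2}-\tau,
\qquad\quad
\text{Max:}\quad\Phi_i=\max_{l\in[M]}\phi_i^\top w_{j_l}.
$$
Here $j_1,\dots,j_M$ are independent and uniform on $[J]$. Max is the multi-sampling rule of Ishfaq et al. (2021, 2024a), applied to a single chain. RMS is a soft maximum. Neither rule adds any optimism if the iterates are constant.

**Algorithm 1: Low-temperature Adam LMCDQN**

1. Set $w=m=v=0$ for each stage, and $V_{H+1}^k=0$.
2. For $k=1,\dots,K$:
   1. Observe $x_1^k$.
   2. For $h=H,\dots,1$:
      - Continue the chain of stage $h$ for $J$ steps of (1), drawing a new slot at each step.
      - On cell $i$, let $Q_h^k$ be $\Phi_i$ clipped to $[0,2(H-h+1)]$. Set $V_h^k=\max_aQ_h^k(\cdot,a)$.
   3. Play one episode greedily with respect to $Q^k$.

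Fix any $\alpha_1\in[0,1)$. Let $C_0,C_1,C_2$ and the integer $b$ be sufficiently large constants, chosen in this order and depending only on $\alpha_1$. Put $\iota_0=\log(4SdHK)$. Take $\iota=\iota_0$ for RMS and $\iota=S\iota_0$ for Max. Given $\beta\ge2$, let $\ell=\lceil2\log_2\beta\rceil$ and $\Gamma=SdHN\ell$, and set
$$
\begin{gathered}
\rho:=\mathsf a\eta=C_1H\sqrt{\iota/N},\qquad 1-\alpha_2=\frac1{N\ell^3},\qquad\lambda_1=(\rho/16)^2,\\
\eta=\Gamma^{-b},\qquad J=\Gamma^{2b},\qquad\tau=C_0H,\qquad M=\lceil C_2H\iota\ell^3\rceil.
\end{gathered}\tag{2}
$$
We assume throughout that $\beta\ge2\Gamma^{5b}$. This holds for **every** finite $\beta$ above a fixed polynomial in $S,d,H,K$. It makes the injected noise negligible even when its absolute values are summed over the whole run.

**Proposition 3.1 (Variance law).** Fix $k,h,i$. Let $n$ be the number of buffer items in cell $i$, which is one more than its visit count. Let $\bar y$ and $\sigma^2$ be the mean and variance of their targets. Write $w_j$ for coordinate $i$ of the iterates and $\langle\cdot\rangle$ for the average over the $J$ steps of episode $k$. Put
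$$\theta=\rho\sqrt{N/n},\qquad B=\theta\sigma+\theta^2,\qquad D=\rho/\sqrt{1-\alpha_2}.$$
There is $c_0>0$, depending only on $\alpha_1$, such that with probability at least $1-\Gamma^{-4}$:

1. $|w_j|\le CD$ for all $j$;
2. $|\langle w\rangle-\bar y|\le CB/D$ and $\langle(w-\bar y)^2\rangle\le CB$;
3. if $n\le c_0N/\ell^2$ or $\sigma\ge\theta$, then $\langle(w-\bar y)^2\,\mathbb 1\{w\ge-\tau\}\rangle\ge cB$.

Under (2),
$$B/H=C_1\,\sigma\sqrt{\iota/n}+C_1^2\,H\iota/n,\tag{3}$$
which is an empirical Bernstein bonus. The algorithm never computes $n$ or $\sigma$.

The intuition is as follows. If the iterates have variance $s^2$, then $v$ is roughly $(n/N)(\sigma^2+s^2)$. Each replay of the cell therefore has effective step size $\theta/\sqrt{\sigma^2+s^2}$. With noisy targets, this produces variance of order $\theta\sigma$. With identical targets, convergence makes the step size unstable, so oscillations restart and sustain variance of order $\theta^2$. The indicator in part 3 shows that large downward spikes cannot account for all of the variance.

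## 4 Theoretical Analysis

**Theorem 4.1.** In every one-hot linear MDP, Algorithm 1 with the RMS rule and parameters (2) satisfies
$$\mathbb E[\mathrm{Regret}(K)]\le C\big(\iota_0H\sqrt{dT}+\iota_0^2\,dSH^3+\iota_0H^2\log^2\beta\big).$$

For $d=SA$, the leading term matches the lower bound $\Omega(H\sqrt{SAT})$ of Domingues et al. (2021) up to the factor $\iota_0$. Table 1 compares it with earlier results.

**Theorem 4.2.** In every one-hot linear MDP, Algorithm 1 with the Max rule and parameters (2) satisfies
$$\mathbb E[\mathrm{Regret}(K)]=\tilde O\big(H^{5/2}(SdK)^{3/4}\big).$$

Both bounds are polynomial in $H$, so both rules perform deep exploration. The next theorem identifies its source.

**Theorem 4.3.** There is a one-hot linear MDP with $H=1$ and $S=A=d=2$ with the following property. For all sufficiently large $K$, there is a fixed sequence of initial states such that, if $\ell\le K^{1/10}$, both rules have expected regret at least $K/5$ after either of these changes:

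- **(a)** $\mathsf a$ is replaced by $0$ in (1), with all other parameters unchanged;
- **(b)** $\phi_1,\phi_2$ are replaced by the orthonormal vectors $(1,1)/\sqrt2$ and $(-1,1)/\sqrt2$.

**Table 1.** Leading-order regret in non-stationary tabular MDPs, with $d=SA$. The last two prior results also cover general linear MDPs.

| Algorithm | Regret | Source of exploration |
|---|---|---|
| UCBVI (Azar et al., 2017) | $\tilde O(H\sqrt{dT})$ | Explicit bonus |
| SSR (Xiong et al., 2022) | $\tilde O(H\sqrt{dT})$ | Noise scaled by counts |
| LMC-LSVI (Ishfaq et al., 2024a) | $\tilde O(d^{3/2}H^{3/2}\sqrt T)$ | Langevin noise |
| LSVI-ASE (Ishfaq et al., 2024b) | $\tilde O(dH^{3/2}\sqrt T)$ | Langevin noise, optimistic prior |
| Algorithm 1, RMS | $\tilde O(H\sqrt{dT})$ | Adam's normalization |

**Remark 4.4 (Role of the temperature).** Some noise is needed, since at $\beta=\infty$ an untried cell stays at $0$. But the noise is only a seed. Adam amplifies it geometrically, which is why $\beta$ enters the tuning and the regret only through $\log\beta$.

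**Remark 4.5 (Scope).** We keep the update (1) unchanged, but our setting differs from the Atari experiments. We use one-hot features, batches of size one, a large bias factor, $\alpha_2$ close to $1$, a large polynomial $J$, and clipped values computed from several iterates. We prove nothing about the last iterate alone, and we do not claim that the exponent $3/4$ is tight. The mechanism is consistent with the reported sensitivity to $\mathsf a$ and $\beta$, but we have not tested it in neural networks.

## 5 Conclusion and Future Work

With one-hot features and replay, Adam's denominator acts as a visit counter and the variance of its iterates acts as a Bernstein bonus. This suffices for minimax regret with negligible injected noise. It remains open whether the last iterate alone explores efficiently. Theorem 4.3 also suggests asking whether a full-matrix adaptive optimizer restores the effect in general linear MDPs.

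## References

- Azar, Osband and Munos (2017). Minimax regret bounds for reinforcement learning. ICML.
- Cai, Yang, Jin and Wang (2020). Provably efficient exploration in policy optimization. ICML.
- Cassel and Rosenberg (2026). Quantile of means: a bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.
- Cohen et al. (2022). Adaptive gradient methods at the edge of stability. arXiv:2207.14484.
- Compagnoni et al. (2024). Adaptive methods through the lens of SDEs: theoretical insights on the role of noise. arXiv:2411.15958.
- Dauparas, Tomioka and Hofmann (2018). Depth and nonlinearity induce implicit exploration for RL. arXiv:1805.11711.
- Défossez, Bottou, Bach and Usunier (2022). A simple convergence proof of Adam and Adagrad. TMLR.
- Domingues, Ménard, Kaufmann and Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT.
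- Duchi, Hazan and Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. JMLR.
- Ishfaq et al. (2021). Randomized exploration in reinforcement learning with general value function approximation. ICML.
- Ishfaq, Lan, Xu, Mahmood, Precup, Anandkumar and Azizzadenesheli (2024a). Provable and practical: efficient exploration in reinforcement learning via Langevin Monte Carlo. ICLR. arXiv:2305.18246.
- Ishfaq et al. (2024b). More efficient randomized exploration for reinforcement learning via approximate sampling. RLC. arXiv:2406.12241.
- Kim, Song and Liang (2022). Stochastic gradient Langevin dynamics with adaptive drifts. J. Stat. Comput. Simul. arXiv:2009.09535.
- Kveton et al. (2019). Garbage in, reward out: bootstrapping exploration in multi-armed bandits. ICML.
- Liu, Ziyin and Ueda (2021). Noise and fluctuation of finite learning rate stochastic gradient descent. ICML.
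- Maurer and Pontil (2009). Empirical Bernstein bounds and sample variance penalization. COLT.
- O'Donoghue (2021). Variational Bayesian reinforcement learning with regret bounds. NeurIPS.
- Russo (2019). Worst-case regret bounds for exploration via randomized value functions. NeurIPS.
- Schaul, Barreto, Quan and Ostrovski (2022). The phenomenon of policy churn. NeurIPS.
- Schmitt, Shawe-Taylor and van Hasselt (2023). Exploration via epistemic value estimation. arXiv:2303.04012.
- Xiong, Shen, Cui, Fazel and Du (2022). Near-optimal randomized exploration for tabular Markov decision processes. NeurIPS.
- Yaida (2019). Fluctuation-dissipation relations for stochastic gradient descent. ICLR.

## A Related Work

**Exploration without explicit bonuses.** Dauparas et al. (2018) and Schaul et al. (2022) observed that greedy deep Q-learning explores, without proving regret bounds. Kveton et al. (2019) explore by bootstrapping and add pseudo-rewards to keep the variance from collapsing. Here the optimizer prevents the collapse. Cassel and Rosenberg (2026) attain minimax tabular regret with a count-free ensemble. Schmitt et al. (2023) use diagonal Fisher information to scale injected noise. Turning variance into optimism through a risk-seeking average, as the RMS rule does, is an idea used by O'Donoghue (2021).

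**Fluctuations of adaptive optimizers.** Larger steps for rare features go back to Duchi et al. (2011). The stationary covariance that Compagnoni et al. (2024) derive for a diffusion model of RMSprop predicts the term $\theta\sigma$. Liu et al. (2021) find fluctuations quadratic in the step size for an idealized Adam, and Cohen et al. (2022) document Adam's edge of stability. These anticipate the term $\theta^2$. Proposition 3.1 proves both terms for the exact recursion with sparse gradients, together with the bias and one-sided bounds that exploration needs. The sampling guarantee of Kim et al. (2022) concerns a different regime, with fixed temperature and bias factor and a small step size.

**Borrowed techniques.** Identity (10) is a fluctuation-dissipation relation in the spirit of Yaida (2019). The logarithmic potential in Lemma C.2 is standard for Adam (Défossez et al., 2022). Once the bonus is identified, Appendix B.2 follows the method of Azar et al. (2017).

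## B Proof of the Regret Bounds

**Additional notation.** Fix $k,h$ and a cell $(x,a)$. Let $P$ be its next-state law. Let $\hat P$ be the empirical next-state law of its $n$ items, where the ridge item leads to a dummy state $\bot$. For $\bullet\in\{k,*,\pi\}$, put
$$f^\bullet(x')=r_h(x,a,x')+V_{h+1}^\bullet(x'),\qquad f^\bullet(\bot)=0.$$
Write $\sigma_P(f)$ for the standard deviation of $f$ under $P$. Then $\bar y=\hat Pf^k$ and $\sigma=\sigma_{\hat P}(f^k)$. Let
$$\psi=\sigma\sqrt{\iota/n}+H\iota/n,$$
so that $C_1\psi\le B/H\le C_1^2\psi$ by (3). The constants $c,C$ in Proposition 3.1, Appendix B.1 and Appendix C do not depend on $C_1,C_2,b$.

### B.1 Supporting Lemmas

**Lemma B.1 (Implicit bonus).** There is a deterministic $\chi=C\rho^2\ell^2/H$ such that, whenever the conclusions of Proposition 3.1 hold, the RMS value satisfies
$$\min\{2H,\ \bar y+cB/H\}-\chi\ \le\ \Phi\ \le\ \bar y+CB/H.$$

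**Lemma B.2 (Concentration).** With probability at least $1-(HK)^{-3}$, the following hold for all $k,h$, all cells and all functions $f$ with values in $[0,3H]$:

- **(a)** $|(\hat P-P)f^*|\le C\min\{\sigma_P(f^*),\sigma_{\hat P}(f^*)\}\sqrt{\iota_0/n}+CH\iota_0/n$;
- **(b)** $|(\hat P-P)f|\le C\min\{\sigma_P(f),\sigma_{\hat P}(f)\}\sqrt{S\iota_0/n}+CHS\iota_0/n$;
- **(c)** $\sigma_{\hat P}^2(f)\le2\sigma_P^2(f)+CH^2S\iota_0/n$.

Let $\mathcal E_h^k$ be the event that the conclusions of Proposition 3.1 and Lemma B.2 hold for all cells at $(k,h)$. It is determined before that stage's indices $j_l$ are drawn and before the episode is played. It fails with probability at most $2(HK)^{-3}$, so failures contribute $O(1)$ to each expected sum below.

Let $n_h^k$ be the value of $n$ for the cell visited at $(k,h)$. Summing cell by cell gives
$$\sum_{k,h}1/n_h^k\le dH\iota_0,\qquad\sum_{k,h}1/\sqrt{n_h^k}\le2H\sqrt{dK}.\tag{4}$$

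### B.2 Regret Analysis of the RMS Rule

*Proof of Theorem 4.1.* We have $KH\chi\le CH^2\iota\ell^2$. If $\chi>1$, this already exceeds the trivial bound $KH$, so assume $\chi\le1$. Fix $k$ and work on $\bigcap_h\mathcal E_h^k$.

**Optimism.** We show by backward induction that $Q_h^k\ge Q_h^*-(H-h+1)\chi$. By the induction hypothesis,
$$\varphi:=f^k-f^*+(H-h)\chi\in[0,3H].$$
Hence $\sigma_{\hat P}(f^*)\le\sigma+(3H\hat P\varphi)^{1/2}$. Lemma B.2(a) and the AM–GM inequality give
$$Q_h^*=Pf^*\le\hat Pf^*+\hat P\varphi+C\psi=\bar y+(H-h)\chi+C\psi,$$
with $C$ independent of $C_1$. For large $C_1$, Lemma B.1 yields $\Phi\ge Q_h^*-(H-h+1)\chi$. Clipping preserves this inequality.

**Error recursion.** Let $\pi=\pi^k$ and $\Delta_h=V_h^k-V_h^\pi+(H-h+1)\chi\in[0,3H]$. Then $V_1^*-V_1^\pi\le\Delta_1$. Lemma B.1 at the cell of $(x,\pi_h(x))$ gives
$$\Delta_h(x)\le P\Delta_{h+1}+(\hat P-P)f^*+(\hat P-P)\varphi+C\psi+\chi.$$
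On real states, $0\le\varphi\le\Delta_{h+1}$. So $\sigma_P(\varphi)$ and $\sigma_P(\Delta_{h+1})$ are at most $(3HP\Delta_{h+1})^{1/2}$. Consequently $\sigma_P(f^k)$ and $\sigma_P(f^*)$ are at most $\sigma_P(f^\pi)+2(3HP\Delta_{h+1})^{1/2}$.

Apply Lemma B.2(a) to $f^*$, (b) to $\varphi$ and (c) to $f^k$. By AM–GM,
$$\Delta_h(x)\le\Big(1+\frac1H\Big)P\Delta_{h+1}+C\sigma_P(f^\pi)\sqrt{\frac\iota n}+\frac{CH^2S\iota}{n}+\chi.$$

**Summation.** Let $U_k=\mathbb E_\pi\sum_h1/n_h^k$, with the expectation over the trajectory of episode $k$. The sum $\mathbb E_\pi\sum_h\sigma_P^2(f^\pi)$ is the variance of the return, so it is at most $H^2$. Unrolling the recursion and applying Cauchy–Schwarz gives
$$\Delta_1(x_1^k)\le C\big(H\sqrt{\iota U_k}+H^2S\iota U_k+H\chi\big).$$
By (4), $\mathbb E\sum_kU_k\le dH\iota$, and hence $\mathbb E\sum_k\sqrt{U_k}\le\sqrt{dT\iota}$. Summing over $k$ proves the theorem. ∎

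### B.3 Regret Analysis of the Max Rule

*Proof of Theorem 4.2.* Assume $K\ge Sd$, since otherwise the bound exceeds $KH$. Put $l_h^k=Pf^k-Q_h^k$. Telescoping along $\pi^*$ and $\pi^k$, and using that $\pi^k$ is greedy, gives the standard inequality (Cai et al., 2020)
$$V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\le\sum_h\big(\mathbb E_{\pi^*}l_h^k-\mathbb E_{\pi^k}l_h^k\big).$$

**Optimism in expectation.** Work on $\mathcal E_h^k$, fix a cell, and let $t=Pf^k-\chi$. We claim that $Q_h^k$ has expectation at least $t$ over the indices $j_l$. We may assume $t>0$.

Since $\iota=S\iota_0$, Lemma B.2(b) gives $|\bar y-Pf^k|\le C\psi$. For large $C_1$, Lemma B.1 then shows that the RMS value is at least $t$. Thus $\langle(w+\tau)_+^2\rangle\ge(t+\tau)^2$.

Let $Z_j$ be the clipped value of $w_j$, minus $t$. The upper clipping level is at least $t+1$, and $|w_j|\le CD$. Considering $w_j>t$ and $w_j\le t$ separately gives
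$$(w_j+\tau)_+^2-(t+\tau)^2\le CD^2(Z_j)_+-2\tau(Z_j)_-.$$
For large $C_2$ we have $M\ge CD^2/\tau$, so averaging gives $M\langle Z_+\rangle\ge\langle Z_-\rangle$.

Let $q$ be the fraction of $j$ with $Z_j\le0$. The events that exactly one sample is positive and that none is positive give
$$\mathbb E\max_lZ_{j_l}\ge Mq^{M-1}\langle Z_+\rangle-q^{M-1}\langle Z_-\rangle\ge0.$$
This proves the claim. The trajectory law of $\pi^*$ from $x_1^k$ does not depend on the indices. So the terms $\mathbb E_{\pi^*}l_h^k$ contribute at most $KH\chi+O(1)=\tilde O(H^2S)$ in expectation.

**Overestimation.** Let $B_i,\bar y_i$ refer to cell $i$, and let $B_h^k$ be the value of $B$ in the visited cell. Define
$$Y_h^k=\mathbb 1\{\mathcal E_h^k\}\sum_{i\in[d]}\sum_{l\in[M]}(\phi_i^\top w_{j_l}-\bar y_i)^2/B_i.$$
Proposition 3.1 gives $\mathbb EY_h^k\le CdM$. On $\mathcal E_h^k$, the visited cell satisfies
$$-l_h^k\le(Y_h^kB_h^k)^{1/2}+CB_h^k/H.$$
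By (3) and (4), $\sum_{k,h}B_h^k=\tilde O(H^3\sqrt{SdK})$. Cauchy–Schwarz therefore bounds the expected total by
$$\tilde O\Big(\big(KH\cdot dM\cdot H^3\sqrt{SdK}\big)^{1/2}+H^2\sqrt{SdK}\Big).$$
Substituting $M=\tilde O(HS)$ completes the proof. ∎

## C Proof of Supporting Lemmas

### C.1 The Scalar Recursion

Fix a stage and a cell, and let $j$ count steps across all episodes. Put
$$\alpha=\alpha_1,\quad\bar\alpha=\tfrac{1+\alpha}2,\quad\epsilon=1-\alpha_2,\quad p=\tfrac nN,\quad\kappa=\tfrac\epsilon p,\quad R=2H,\quad\zeta=\sqrt{2\eta/\beta}.$$
All targets lie in $[0,R]$. Our parameter choices give
$$\theta=D\sqrt\kappa,\qquad\kappa\le\ell^{-3},\qquad R\le D\le2^\ell\zeta,\qquad\zeta\le\Gamma^{-3b},\qquad\Gamma\ge\ell\ge10b.$$
For the bound $D\le2^\ell\zeta$, note that $\zeta\ge1/\beta$, so $2^\ell\zeta\ge\beta$.

Let $I_j$ indicate that step $j$ replays this cell, and let $y_j$ be the target drawn. Within an episode, conditionally on the past, we may take $I_j$, $y_j$ and $\xi_j$ to be independent i.i.d. sequences. Here $I_j$ is Bernoulli$(p)$ and $y_j$ is uniform on the cell's $n$ targets.

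Define $e_j=w_j-\bar y$, $s^2=\langle e^2\rangle$, $u_j=\sqrt{(v_j+\lambda_1)/\epsilon}$, $u_*=D/16$ and $q_j=m_j/u_j$. Then (1) becomes
$$
\begin{gathered}
g_j=I_j(w_{j-1}-y_j),\qquad w_j=w_{j-1}-Dq_{j-1}-\eta g_j+\zeta\xi_j,\\
u_j^2-u_*^2=(1-\epsilon)(u_{j-1}^2-u_*^2)+g_j^2.
\end{gathered}\tag{5}
$$
In particular, $u_j\ge u_*$ and $(1-\epsilon)u_{j-1}^2+g_j^2\le u_j^2\le u_{j-1}^2+g_j^2$. Since $\epsilon$ is small,
$$q_j=\omega_jq_{j-1}+(1-\alpha)g_j/u_j,\qquad\omega_j:=\alpha u_{j-1}/u_j\in[0,\bar\alpha].\tag{6}$$
It follows that $|q_j|\le2$.

Let $\mathcal G$ be the event that $\zeta\sum_j|\xi_j|\le\Gamma^{-b/2}$, with the sum over all $KJ$ steps. By Markov's inequality, it fails with probability at most $K\Gamma^{-b/2}$.

**Negligible errors.** We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an *additive* error $\Gamma^{C-cb}$. On $\mathcal G$, the first part of Lemma C.1 shows that $|w_j|,|m_j|,u_j\le\Gamma^C$, and the same bound holds for $D$, $1/p$ and $1/\epsilon$. The following operations inside $\langle\cdot\rangle$ therefore cause only such errors:

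- shifting the index by one, or dropping a telescoping term;
- dropping $-\eta g_j+\zeta\xi_j$ from a single update;
- replacing a term by its conditional expectation given the first $j-1$ steps.

For the last operation, apply the Azuma–Hoeffding inequality to the martingale stopped when the partial sum in $\mathcal G$ first exceeds its bound. Since $J=\Gamma^{2b}$, each of our finitely many uses fails with probability at most $2e^{-\Gamma^2/2}$. We work outside these failure events. For large $b$, the errors are much smaller than $\sqrt\kappa B/D\ge\Gamma^{-C}$, so the final bounds absorb them.

### C.2 Three Technical Lemmas

**Lemma C.1 (Excursions).** On $\mathcal G$, we have $|w_j|\le CD$ and $u_j\le Cu_{j-1}$ for all $j$. If $C_0$ is large enough, then also
$$\langle e^2\,\mathbb 1\{w<-\tau\}\rangle\lesssim C\langle e_+^2\rangle.$$

*Proof.* Let $[t,t']$ be a maximal interval on which $w_j<0$. For $t<j\le t'+1$ we have $g_j\le0$, so (6) gives
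$$q_j\le\bar\alpha^{\,j-t}(q_t)_+-(1-\alpha)|g_j|/u_j.$$
Also $w_{t-1}-\eta g_t\ge0$. Summing (5), we obtain for $j\in[t,t']$
$$0>w_j\ge-X+(1-\alpha)D\sum_{l=t+1}^{j-1}\frac{|g_l|}{u_l},\qquad X:=1+D(q_{t-1})_++\frac{D(q_t)_+}{1-\bar\alpha}\le CD.\tag{7}$$
Thus $w_j\ge-CD$. The same argument applied to $R-w$ gives the upper bound. Then $|g_j|\le Cu_*$, which gives $u_j\le Cu_{j-1}$.

For the second claim, (7) shows that $\sum_{l=t+1}^{t'-1}|g_l|/u_l\le CX/D\le C$. Moreover,
$$\log(u_l^2/u_{l-1}^2)\le g_l^2/u_{l-1}^2\le C|g_l|/u_l,$$
so $u_l\le Cu_t$ over this range. Using $I_{j+1}|w_j|\le|g_{j+1}|$ and $|w_j|\le X$, we get
$$\sum_{j=t}^{t'}I_{j+1}w_j^2\le X\sum_{l=t+1}^{t'-1}|g_l|+2X^2\le CX^2u_t/D.$$

Suppose the excursion goes below $-\tau$, and put $\mu=\max\{(m_{t-1})_+,(m_t)_+\}$. Then $X>\tau\ge2$, so $X\le CD\mu/u_t\le C\mu$. For large $C_0$, this forces $\mu\ge2R$. The last display is therefore at most $C\mu^2\le4C(\mu-R)_+^2$.

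The pairs $\{t-1,t\}$ of different excursions are disjoint. An excursion crossing a boundary of the episode contributes at most $\Gamma^C$ to the sum. Hence
$$p\langle w^2\,\mathbb 1\{w<-\tau\}\rangle\lesssim C\langle(m-R)_+^2\rangle\lesssim C\langle(g-R)_+^2\rangle\lesssim Cp\langle e_+^2\rangle.$$
The middle step uses convexity and $m_j=\alpha m_{j-1}+(1-\alpha)g_j$. The last uses $(g_j-R)_+\le I_j(e_{j-1})_+$. Finally, $|e|\le2|w|$ when $w<-\tau\le-R$. ∎

**Lemma C.2 (Moments).** We have $|\langle e\rangle|\le CB/D$ and
$$c\,\frac{\theta\sigma^2}{\theta+\sigma}-C\sqrt\kappa\,B\le s^2\le CB.$$

*Proof.* **Identities.** Write $\Delta u_j=u_j-u_{j-1}$. We have $e_j\approx e_{j-1}-Dq_{j-1}$, and $g_j$ has conditional mean $pe_{j-1}$. Averaging the recursions for $u_j^2$ and $e_j^2$ gives
$$\kappa(\langle u^2\rangle-u_*^2)\approx s^2+\sigma^2,\qquad\langle qe\rangle\approx\tfrac D2\langle q^2\rangle.\tag{8}$$
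Next average $u_{j-1}(e_j-e_{j-1})$ and $u_{j-1}(e_j^2-e_{j-1}^2)$, and sum by parts. Since $\langle m\rangle\approx\langle g\rangle\approx p\langle e\rangle$, this gives
$$Dp\langle e\rangle\approx\langle e\,\Delta u\rangle,\qquad\langle me\rangle\approx\tfrac D2\langle m^2/u\rangle+\tfrac1{2D}\langle e^2\Delta u\rangle.\tag{9}$$
Averaging $m_je_j\approx(\alpha m_{j-1}+(1-\alpha)g_j)(e_{j-1}-Dq_{j-1})$ gives
$$ps^2\approx\langle me\rangle+\tfrac{\alpha D}{1-\alpha}\langle m^2/u\rangle+pD\langle qe\rangle.$$
Substituting (8) and (9), we obtain
$$ps^2\approx\frac{1+\alpha}{2(1-\alpha)}D\Big\langle\frac{m^2}u\Big\rangle+\frac{pD^2}2\langle q^2\rangle+\frac1{2D}\langle e^2\Delta u\rangle.\tag{10}$$

**Upper bounds.** Let $W=\langle g^2/u\rangle/p$. By convexity,
$$m_j^2/u_j\le\bar\alpha\,m_{j-1}^2/u_{j-1}+(1-\alpha)g_j^2/u_j,$$
so $\langle m^2/u\rangle\lesssim2pW$. Also $\Delta u_j\le g_j^2/u_j$ and $\langle\Delta u\rangle\approx0$, so $\langle|\Delta u|\rangle\lesssim2pW$. Using $|e_j|\le CD$ and $D/u_j\le16$ in (9) and (10), we get
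$$|\langle e\rangle|\lesssim CW,\qquad s^2\lesssim CDW.$$
Next,
$$\frac{g_j^2}{u_j^2}\le1-\frac{(1-\epsilon)u_{j-1}^2}{u_j^2}\le\log\frac{u_j^2}{(1-\epsilon)u_{j-1}^2},$$
so $\langle g^2/u^2\rangle\lesssim2\epsilon$. Since $\langle g^2\rangle\approx p(s^2+\sigma^2)$, Cauchy–Schwarz gives $DW\lesssim\sqrt2\,\theta(s+\sigma)$. Thus $s^2\lesssim C\theta(s+\sigma)$, which implies $s^2\le CB$. It follows that $DW\le CB$ and $|\langle e\rangle|\le CB/D$.

**Lower bound.** By (8) and the upper bound, $\langle u^2\rangle\le C(\theta+\sigma)^2/\kappa$. The conditional mean of $m_j^2$ is at least $(1-\alpha)^2p\sigma^2$. Using $u_j\le Cu_{j-1}$ and Jensen's inequality,
$$\frac Dp\langle m^2/u\rangle\gtrsim cD\sigma^2\langle1/u\rangle\ge\frac{c\,\theta\sigma^2}{\theta+\sigma}.$$
Only the last term of (10) can be negative. Since $(\Delta u_j)_-\le\epsilon u_{j-1}$,
$$\frac{\langle e^2(\Delta u)_-\rangle}{Dp}\lesssim C\kappa s\sqrt{\langle u^2\rangle}\le s^2+C\kappa(\theta+\sigma)^2\le s^2+C\sqrt\kappa\,B.$$
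The last step uses $\sqrt\kappa\,\sigma\le\sqrt\kappa\,D=\theta$. Substituting into (10) completes the proof. ∎

**Lemma C.3 (Self-excitation).** If $p\le c_0/\ell^2$ for a small enough $c_0$, then $s^2+\sigma^2\ge c\theta^2$, outside a further event of probability at most $e^{-\Gamma}$.

*Proof.* Consider a block of $\lceil4(\ell+1)/p\rceil$ consecutive steps. We first show that, from any starting state, $u$ exceeds $2u_*$ during the block with probability at least $1/(2\ell^2)$.

**A favorable event.** Let $t_0<\dots<t_\ell$ be the first replay times of the cell from the start of the block, extending the i.i.d. sequences beyond the block if needed. Put
$$\nu_l=t_{l+1}-t_l,\qquad G_l=\zeta\sum_{j=t_l}^{t_{l+1}-1}\xi_j,\qquad z_l=w_{t_l-1}.$$
Since $D/\zeta\le2^\ell$, there is a constant $C'$ such that $\nu\ge C'\ell$ implies both $\alpha^{\nu-1}\le1/8$ and $4D\alpha^{\nu-1}/(1-\alpha)\le\zeta$.

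Call the timing *good* if $t_\ell$ lies in the block and $\nu_l\ge C'\ell$ for all $l<\ell$. By Markov's inequality and a union bound, it fails to be good with probability at most $1/4+C'\ell^2p\le3/8$. Also $\max_{l<\ell}|G_l|<\zeta$ has probability at most $0.7^\ell\le1/8$. These conditions are symmetric in the i.i.d. pairs $(\nu_l,G_l)$. So, with probability at least $1/(2\ell)$, the timing is good and
$$|G_0|\ge G^*:=\max\{\zeta,|G_1|,\dots,|G_{\ell-1}|\}.$$

Let $y_{\min}=\min_{1\le l\le\ell}y_{t_l}$. Condition on all replay times and targets, on the noise before $t_0$, and on $G_1,\dots,G_{\ell-1}$. Then $z_1-y_{\min}$ equals $G_0$ plus a constant. Shifting a centered Gaussian cannot decrease the probability that its absolute value exceeds a given level. Hence, with probability at least $1/(2\ell)$, the timing is good and $|z_1-y_{\min}|\ge G^*$.

This event is invariant under permutations of $y_{t_1},\dots,y_{t_\ell}$, and $z_1$ does not depend on these targets. So, with conditional probability at least $1/\ell$, the target $y_{t_1}$ is a farthest one from $z_1$. Altogether, with probability at least $1/(2\ell^2)$, the timing is good and
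$$\gamma:=|g_{t_1}|\ge G^*,\qquad|y_{t_l}-y_{t_{l+1}}|\le2\gamma\quad(1\le l<\ell).\tag{11}$$

**Growth.** On this event, suppose that $u\le2u_*=D/8$ throughout the block. For $1\le l<\ell$ and $t_l\le j<t_{l+1}$,
$$m_j=\alpha^{j-t_l+1}m_{t_l-1}+(1-\alpha)\alpha^{j-t_l}g_{t_l}.$$
Summing (5) gives $z_{l+1}=z_l-\varrho_lg_{t_l}+G_l+\delta_l$, where
$$\varrho_l=\eta+(1-\alpha)D\sum_{j=t_l}^{t_{l+1}-2}\frac{\alpha^{j-t_l}}{u_j}\ge8(1-\alpha^{\nu_l-1})\ge7,\qquad|\delta_l|\le\frac{16|m_{t_l-1}|}{1-\alpha}\le\zeta.$$
The last bound uses $|m_{t_l-1}|=\alpha^{\nu_{l-1}-1}|m_{t_{l-1}}|$ and $|m|\le2u\le D/4$.

Since $g_{t_l}=z_l-y_{t_l}$, (11) gives $|g_{t_{l+1}}|\ge6|g_{t_l}|-4\gamma$. By induction, the gradients at least double at each replay. Thus
$$u_{t_\ell}\ge|g_{t_\ell}|\ge2^{\ell-1}\zeta\ge D/2,$$
a contradiction. This proves the claim about one block.

**Averaging.** Divide the episode into windows of $\lceil1/\epsilon\rceil$ steps. Since $\kappa\le\ell^{-3}$, each window contains at least $c\ell^2$ disjoint blocks. So $u$ exceeds $2u_*$ in each window with conditional probability at least $c$. By Azuma–Hoeffding, this happens in a constant fraction of the windows, except with probability $e^{-\Gamma}$.

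After each such time, (5) keeps $u^2-u_*^2\ge cD^2$ for $\lceil1/\epsilon\rceil$ steps. Choosing one time per successful window, each step is counted at most twice. Hence $\langle u^2\rangle-u_*^2\ge cD^2$, and (8) gives the lemma. ∎

### C.3 Proof of Proposition 3.1

For large $b$, the failure probabilities above sum to at most $\Gamma^{-4}$. Parts 1 and 2 are in Lemmas C.1 and C.2.

For part 3, fix a small constant $c'\le1$. If $\sigma<c'\theta$, the hypothesis gives $p\le c_0/\ell^2$, and Lemma C.3 gives $s^2\ge cB$. If $\sigma\ge c'\theta$, Lemma C.2 gives $s^2\ge cB$, because $\sqrt\kappa\le\ell^{-3/2}$ is small for large $b$. In both cases, Lemma C.1 gives $s^2\lesssim C\langle e^2\,\mathbb 1\{w\ge-\tau\}\rangle$, which completes the proof. ∎

### C.4 Proof of Lemma B.1

Let $z=\bar y+\tau\in[\tau,2\tau]$. For every real $e$,
$$z^2+2ze+e^2\,\mathbb 1\{e\ge-z\}\le(z+e)_+^2\le(z+e)^2.$$
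Since $D\ge C_1H$, Proposition 3.1 gives $2z|\langle e\rangle|\le CB/C_1$. Averaging the right inequality gives $(\Phi+\tau)^2\le z^2+CB$, and so $\Phi\le\bar y+CB/H$.

Suppose part 3 of the proposition applies. For large $C_1$, averaging the left inequality gives $(\Phi+\tau)^2\ge z^2+cB/2$. Then either $\Phi-\bar y\ge\tau\ge2H$ or $5\tau(\Phi-\bar y)\ge cB/2$. Both cases give the lower bound.

Otherwise, $B\le2\theta^2\le2\rho^2\ell^2/c_0$. Since $\Phi\ge\langle w\rangle\ge\bar y-CB/H$, the lower bound follows from the choice of $\chi$. ∎

### C.5 Proof of Lemma B.2

The claims are trivial for $n\le2$. For each stage and cell, the successive next states are i.i.d. Apply Lemma E.1 to $f^*/H$ and to the indicator of each state, with a union bound over stages, cells and sample sizes. Adding the ridge item changes a mean by at most the range divided by $n$, and reduces an empirical variance by at most a constant factor. This proves (a), and shows that for every $x'$, including $\bot$,
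$$|\hat P(x')-P(x')|\le C\sqrt{\min\{P(x'),\hat P(x')\}\,\iota_0/n}+C\iota_0/n.$$
For (b), center $f$ at $Pf$ or at $\hat Pf$, sum over $x'$, and apply Cauchy–Schwarz. For (c), use $\hat P(x')\le2P(x')+C\iota_0/n$ in the inequality $\sigma_{\hat P}^2(f)\le\hat P(f-Pf)^2$. ∎

## D Proof of Theorem 4.3

Take states $x,x'$ and actions $1,2$. Cell 2 is $\{(x',2)\}$ and pays $1$. Cell 1 contains the other three pairs and pays a Bernoulli$(1/2)$ reward, determined by a uniformly random next state. The initial state is $x$ for $k\le K/2$ and $x'$ afterwards. We show that cell 2 is never chosen, with probability $1-o(1)$ as $K\to\infty$. The expected regret is then at least $(1-o(1))K/4$.

Consider the run until cell 2 is first chosen, and put $w^{(i)}=\phi_i^\top w$. By Hoeffding's inequality, with probability $1-o(1)$ the following holds for all $k\ge K/4$: cell 1 has $\bar y\ge0.45$, and each of its targets $0$ and $1$ fills at least $N/10$ slots.

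It suffices to show that, with probability $1-o(1)$, every episode $k>K/2$ of this run satisfies
$$\langle(w^{(2)})^2\rangle\approx0,\qquad\langle w^{(1)}\rangle\ge0.4,\qquad\langle\mathbb 1\{w^{(1)}\ge1/4\}\rangle\ge1/8.\tag{12}$$
Given (12), RMS prefers cell 1. Max does too, except with probability at most $(7/8)^M+16M\langle(w^{(2)})^2\rangle=o(1/K)$. The failure events of Appendix C.1, over both cells and all episodes, have total probability $o(1)$.

**Case (a).** Each update is a convex combination of the iterate and a target, plus noise. On $\mathcal G$, we thus have $|w^{(2)}|\le\Gamma^{-b/2}$ and $|w^{(1)}|\le1+\Gamma^{-b/2}$. Summing the updates over an episode gives $\eta J\langle g^{(1)}\rangle=O(1)$. Since $\eta J=\Gamma^b$, it follows that $\langle w^{(1)}\rangle\approx\bar y$. These facts imply (12).

**Case (b).** The two coordinates of $g\odot g$ are now always equal. So $w^{(1)}$ and $w^{(2)}$ follow (5) with a common $u_j$, whose recursion has $\frac12[(g_j^{(1)})^2+(g_j^{(2)})^2]$ in place of $g_j^2$.

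Equation (6) still holds and gives $|q_j|\le2\sqrt2$, so (7) again gives $|w^{(i)}|\le CD$. The second identity in (8), identity (10), and the bound $\langle m^2/u\rangle\lesssim2\langle g^2/u\rangle$ hold for each cell, with the same proofs.

For $k\ge K/4$, each step has $|g_j^{(1)}|\ge1/2$ with conditional probability at least $1/10$. Apply Azuma–Hoeffding to the preceding $\lceil1/\epsilon\rceil$ steps. Except with probability $KJe^{-c/\epsilon}=o(1)$, every step of every episode $k>K/2$ satisfies $u_j^2\ge c/\epsilon$, that is,
$$D/u_j\le C\rho.$$

For cell 1, we have $p\ge1/5$, and both $\langle g^2/u\rangle$ and $\langle|\Delta u|\rangle$ are $\lesssim CD\rho$. Then (10) gives
$$s^2\lesssim CD^2\rho=O(\iota^{3/2}\ell^3/\sqrt K)=o(1).$$
This proves the last two claims in (12).

For cell 2, the only target is $0$, so $e=w^{(2)}$ and $g_je_{j-1}=g_j^2$. By (6),
$$q_je_j\approx\omega_jq_{j-1}e_{j-1}+(1-\alpha)g_j^2/u_j-Dq_jq_{j-1}.$$
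Unrolling with $0\le\omega_j\le\bar\alpha$ and averaging gives $\langle qe\rangle\gtrsim(1-\alpha)\langle g^2/u\rangle-CD\langle q^2\rangle$. Together with (8), this yields
$$\langle g^2/u\rangle\lesssim CD\langle q^2\rangle\le C\rho\langle m^2/u\rangle\lesssim C\rho\langle g^2/u\rangle.$$
Since $\rho=o(1)$, we get $\langle g^2/u\rangle\approx0$. As $u_j$ and $1/p$ are at most $\Gamma^C$, it follows that $\langle e^2\rangle\approx0$. This is the first claim in (12). ∎

## E Auxiliary Lemmas

**Lemma E.1 (Bernstein's inequality; Maurer and Pontil, 2009, Theorems 3 and 4).** Let $Z_1,\dots,Z_m\in[0,1]$ be i.i.d., with $m\ge2$, and let $\delta\in(0,1)$. Let $\mathsf V$ be either their variance or their unbiased sample variance. With probability at least $1-\delta$,
$$\Big|\frac1m\sum_{l=1}^mZ_l-\mathbb EZ_1\Big|\le\sqrt{\frac{2\mathsf V\log(4/\delta)}m}+\frac{7\log(4/\delta)}{3(m-1)}.$$
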